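# A Short Proof of the Kernel Approximation for Deep Equilibrium Models on High-dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling et al. (2024) showed that, on high-dimensional Gaussian mixtures, the conjugate kernel (CK) and the neural tangent kernel (NTK) of a deep equilibrium model are close in spectral norm to explicit matrices governed by four scalars. We give a short, self-contained proof. Each off-diagonal kernel entry is a smooth function of two squared norms and one inner product, so one Taylor expansion replaces the induction on depth. All the random matrix estimates then follow from one elementary Gaussian inequality, which we prove. The argument works under weaker hypotheses than the original and gives the error $O(\sqrt{\log n/n})$. An example shows that this order is attained. The rate $O(n^{-1/2})$ in the original statement therefore holds up to a factor $\sqrt{\log n}$, and fails without it.

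## 1 Introduction

A deep equilibrium model (DEQ) computes its features as the fixed point of a single layer (Bai et al., 2019). At large width it is described by two kernel matrices, the CK and the NTK (Jacot et al., 2018; Feng & Kolter, 2020), which are themselves defined by fixed-point equations.

The main theorem of Ling et al. (2024, Theorem 3.3) makes the CK explicit for Gaussian mixture data. Up to a small error, it is a combination of the Gram matrix, the identity and a matrix of bounded rank. Their Theorem 3.4 is the analogue for the NTK. These results underlie their construction of shallow explicit networks that imitate a given DEQ.

Their proof unrolls the network, follows five sequences of coefficients through the layers, and then lets the depth tend to infinity. It imports an expansion of bivariate Gaussian integrals from Gu et al. (2022) and spectral norm estimates from Couillet & Benaych-Georges (2016). The NTK takes a second induction. This raises two questions:

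- *Can the approximation be read directly from the equilibrium equation?*
- *Can the random matrix estimates be proved in a few lines?*

We answer both positively.

### 1.1 Our Contributions

1. We prove both approximations (Theorems 3.1 and 3.2) without any induction on depth. They are two cases of one statement about smooth kernels, Proposition 3.5, and the four scalars are Taylor coefficients.
2. We derive every probabilistic estimate in their proofs from Lemma A.1. The traditionally difficult term is the entrywise square of the Gram matrix. Here it is controlled by a one-line bound on its derivative, with no trace expansion, decoupling or matrix Khintchine inequality.
3. We determine the exact order of the error (Example 3.4) and remove one of the two conditions on the variance parameter (Remark 2.4).

### 1.2 Related Works

**Kernels of DEQs.** The limiting kernels are due to Feng & Kolter (2020) and Gao et al. (2023). The closest precedent for our first step is Ling, Liao & Qiu (2023). For ReLU and data on the sphere, they view the CK as an implicit function of the inner product, differentiate it, and invoke the theorem of El Karoui (2010). We use their idea with three variables, which accommodates general activations and fluctuating norms.

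**Kernel random matrices.** Entrywise Taylor expansion, and the domination of remainders by matrices with nonnegative entries, come from El Karoui (2010). He treats the quadratic term by a fourth-moment trace computation. Couillet & Benaych-Georges (2016) extend the expansion to Gaussian mixtures, and Gu et al. (2022) to networks of fixed depth.

The simplest earlier treatment of such terms that we know is that of Kaushik, Romberg & Muthukumar (2025), adapted by Mao & Muthukumar (2026). It is formulated for i.i.d. data. It combines decoupling of U-statistics, the noncommutative Khintchine inequality and an estimate for an auxiliary correlation matrix. Our proof needs none of these three steps.

**Gaussian concentration.** Lemma A.1 combines two classical tools: the Maurey–Pisier rotation argument (Pisier, 1986) and a net. Concentration of measure has been applied to random matrices by Louart & Couillet (2018), among others, and to kernel matrices by Amini & Razaee (2021). In our scaling, the bound of Amini & Razaee is $\sqrt n$ times the Lipschitz constant of the kernel, which is too large here. We gain that factor by differentiating the Gram matrix as a whole.

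## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Throughout, $\xi\sim\mathcal N(0,1)$ and
$$\delta=\sqrt{\log n/n}.$$
Constants, written $C$ or implied by $O(\cdot)$, do not depend on $n$. A random quantity is $O(a_n)$ *with high probability* if, for every $D>0$, it is bounded by $C_Da_n$ with probability at least $1-n^{-D}$ for all large $n$. Derivatives inside Gaussian expectations are weak derivatives: they are moved onto the density by integration by parts.

**Definition 2.1 (Implicit-CK and Implicit-NTK).** Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$. Consider the DEQ of width $m$ with features $\mathbf z_i=m^{-1/2}\phi(\sigma_a\mathbf A\mathbf z_i+\sigma_b\mathbf B\mathbf x_i)$ and standardized i.i.d. weights $\mathbf A,\mathbf B$. Its CK $\mathbf G^*$ is a positive semidefinite solution of
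$$\mathbf G^*_{ij}=\mathbb E[\phi(u_i)\phi(u_j)],\qquad \mathbf u\sim\mathcal N(0,\boldsymbol\Lambda),\qquad \boldsymbol\Lambda=\sigma_a^2\mathbf G^*+\sigma_b^2\mathbf X^\top\mathbf X. \tag{1}$$
Its NTK is given by
$$\mathbf K^*_{ij}=\frac{\mathbf G^*_{ij}}{1-\sigma_a^2\,\mathbb E[\phi'(u_i)\phi'(u_j)]}. \tag{2}$$
In both formulas $\mathbf X$ is held fixed.

Ling et al. define $\mathbf G^*$ as the limit obtained by iterating (1). By continuity, that limit is a positive semidefinite solution. Our theorems hold for any such solution.

**Assumption 2.2 (Gaussian mixture).** The $\mathbf x_i$ are independent, and each belongs to one of $K=O(1)$ classes. Class $a$ has $n_a$ members, for which $\sqrt p\,\mathbf x_i\sim\mathcal N(\boldsymbol\mu_a,\mathbf C_a)$. Put $\mathbf C^\circ=\sum_a\frac{n_a}{n}\mathbf C_a$ and $\tau_0^2=\operatorname{tr}\mathbf C^\circ/p$. We assume
$$p=\Theta(n),\quad \|\boldsymbol\mu_a\|=O(1),\quad \|\mathbf C_a\|=O(1),\quad \operatorname{tr}(\mathbf C_a-\mathbf C^\circ)=O(\sqrt p),\quad \tau_0=\Theta(1).$$

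**Assumption 2.3 (Activation and variances).** The function $\phi$ is $L$-Lipschitz. The constants $L,\sigma_a,\sigma_b$ satisfy $\eta:=|\sigma_a|L<1$ and $\sigma_b\ne0$. The activation is centered, meaning that $\mathbb E[\phi(\tau_*\xi)]=0$, where $\tau_*>0$ solves
$$\tau_*^2=\sigma_a^2\,\mathbb E[\phi^2(\tau_*\xi)]+\sigma_b^2\tau_0^2 .$$

Existence and uniqueness of $\tau_*$ are shown in Appendix C. Since $\tau_0$ may vary with $n$, we allow $\phi$ to vary with $n$ too.

**Remark 2.4 (On the hypotheses).** The hypotheses of Ling et al. imply ours; the condition on $\tau_0$ is in their Assumption A.1. They require $\eta<1/2$ and also a bound on $\sigma_a^2\,\mathbb E[(\phi^2)''(\tau\xi)]$, which we do not need. The case $\sigma_b=0$ is trivial: the input is ignored, and centering forces $\tau_*=0$ and $\mathbf G^*=0$.

## 3 Main Results

Section 3.1 states the two approximations and discusses their rate. Section 3.2 gives the general statement from which both follow.

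### 3.1 High-dimensional Approximation of the Implicit Kernels

Let $\mathbf J\in\{0,1\}^{n\times K}$ be the matrix of class indicators. Following Ling et al., set
$$\psi_i=\|\mathbf x_i-\mathbb E\mathbf x_i\|^2-\mathbb E\|\mathbf x_i-\mathbb E\mathbf x_i\|^2,\qquad t_a=\frac{\operatorname{tr}(\mathbf C_a-\mathbf C^\circ)}{\sqrt p},\qquad \mathbf T_{ab}=\frac{\operatorname{tr}\mathbf C_a\mathbf C_b}{p},$$
and $\mathbf V=[\mathbf J/\sqrt p,\ \boldsymbol\psi]$. For scalars $c_0,\dots,c_3$, define
$$\mathcal M(c_0,c_1,c_2,c_3)=c_1\mathbf X^\top\mathbf X+\mathbf V\begin{bmatrix}c_2\mathbf t\mathbf t^\top+c_3\mathbf T&c_2\mathbf t\\ c_2\mathbf t^\top&c_2\end{bmatrix}\mathbf V^\top+(c_0-\tau_0^2c_1)\mathbf I_n .$$
With $\mathbf w=\mathbf J\mathbf t/\sqrt p+\boldsymbol\psi$, this reads
$$\mathcal M=c_0\mathbf I_n+c_1(\mathbf X^\top\mathbf X-\tau_0^2\mathbf I_n)+c_2\,\mathbf w\mathbf w^\top+c_3\,\mathbf J\mathbf T\mathbf J^\top/p. \tag{3}$$
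Finally, let
$$m_k=\mathbb E[\phi^{(k)}(\tau_*\xi)],\qquad \gamma_*^2=\mathbb E[\phi^2(\tau_*\xi)],\qquad \nu=(1-\sigma_a^2m_1^2)^{-1}.$$

**Theorem 3.1 (Implicit-CK).** *Under Assumptions 2.2 and 2.3, with high probability,*
$$\|\mathbf G^*-\mathcal M(\gamma_*^2,\alpha_1,\alpha_2,\alpha_3)\|=O(\delta),$$
*where*
$$\alpha_1=\nu\sigma_b^2m_1^2,\qquad \alpha_2=\tfrac14\nu m_2^2\alpha_4^2,\qquad \alpha_3=\tfrac12\nu m_2^2(\sigma_a^2\alpha_1+\sigma_b^2)^2,$$
*and $\alpha_4=\sigma_b^2\big/\big(1-\tfrac12\sigma_a^2\,\mathbb E[(\phi^2)''(\tau_*\xi)]\big)$.*

**Theorem 3.2 (Implicit-NTK).** *Under the same assumptions, with high probability,*
$$\|\mathbf K^*-\mathcal M(\kappa_*^2,\beta_1,\beta_2,\beta_3)\|=O(\delta),$$
*where $\beta_1=\nu\alpha_1$, $\beta_2=\nu\alpha_2$, and*
$$\beta_3=\nu\big(\alpha_3+\sigma_a^2m_2^2(\sigma_a^2\alpha_1+\sigma_b^2)\beta_1\big),\qquad \kappa_*^2=\frac{\gamma_*^2}{1-\sigma_a^2\,\mathbb E[\phi'(\tau_*\xi)^2]}.$$

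The proofs are in Appendices C and D.

**Remark 3.3 (On the NTK coefficients).** These values of $\kappa_*$ and $\beta_3$ agree with those derived in Appendix C of Ling et al. The statement of their Theorem 3.4 misprints both. This can be seen at $\sigma_a=0$, where $\mathbf K^*=\mathbf G^*$.

Ling et al. write the error as $O(n^{-1/2})$. Their proof treats all $n$ fluctuations $\psi_i$ as $O(p^{-1/2})$ simultaneously, so this notation has to absorb logarithmic factors. Read literally, the bound is false, even in probability. The following example satisfies their hypotheses and shows that the rate in Theorem 3.1 is the best possible. It is verified in Appendix E.

**Example 3.4 (The rate is sharp).** Take $\phi=\sin$, $\sigma_a=1/3$, $\sigma_b=1$ and $p=n$, with all $\boldsymbol\mu_a=0$ and $\mathbf C_a=\mathbf I_p$. There is a constant $c>0$ such that the error in Theorem 3.1 is at least $c\delta$ with probability tending to one.

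### 3.2 High-dimensional Equivalence of Smooth Kernels

Separate the diagonal of the Gram matrix by writing
$$\mathbf X^\top\mathbf X=\tau_0^2\mathbf I_n+\operatorname{diag}(\boldsymbol\chi)+\mathbf S,\qquad \mathbf S_{ii}=0.$$
Let $\Delta$ be the largest of all the numbers $|\chi_i|$ and $|\mathbf S_{ij}|$.

**Proposition 3.5 (Smooth kernels).** *Let Assumption 2.2 hold and fix $\varepsilon>0$. Let $d\in C^1([-\varepsilon,\varepsilon])$ and $f\in C^3([-\varepsilon,\varepsilon]^3)$ have norms $O(1)$ in these spaces, and suppose that*
$$f(y,z,s)=f(z,y,s),\qquad f(y,0,0)=0 .$$
*Let $c_0=d(0)$, and define $c_1,c_2,c_3$ by*
$$f(0,0,s)=c_1s+c_3s^2+O(|s|^3),\qquad f(y,y,0)=c_2y^2+O(|y|^3). \tag{4}$$
*Suppose that, whenever $\Delta\le\varepsilon$, the matrix $\mathbf N$ has entries*
$$\mathbf N_{ii}=d(\chi_i),\qquad \mathbf N_{ij}=f(\chi_i,\chi_j,\mathbf S_{ij})\quad(i\ne j).$$
*Then $\|\mathbf N-\mathcal M(c_0,c_1,c_2,c_3)\|=O(\delta)$ with high probability.*

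The proof is in Appendix B. For a DEQ, the condition $f(y,0,0)=0$ comes from the centering of $\phi$.

In particular, two such kernels with the same four Taylor coefficients are within $O(\delta)$ of each other. This is the principle by which Ling et al. match DEQs with explicit networks.

## 4 Conclusion

The approximation of DEQ kernels rests on two facts. First, the equilibrium equation defines each entry as a smooth function of at most three numbers. Second, the map $\mathbf X\mapsto\mathbf S\odot\mathbf S$ has a small derivative, because the entries of $\mathbf S$ are small. The first fact gives the coefficients, and the second controls the quadratic term at the rate $\delta$.

---

# Supplementary Material

## A Preliminaries

For a random matrix $\mathbf Y$, write $\|\mathbf Y\|_{L^r}=(\mathbb E\|\mathbf Y\|^r)^{1/r}$.

We use one standard fact about nets (Vershynin, 2018, Sections 4.2 and 4.4). The unit spheres of $\mathbb R^k$ and $\mathbb R^l$ have $1/4$-nets with at most $9^k$ and $9^l$ points. Every $k\times l$ matrix satisfies $\|\mathbf W\|\le2\max|\mathbf u^\top\mathbf W\mathbf v|$, where $\mathbf u$ and $\mathbf v$ range over these nets.

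**Lemma A.1.** *Let Assumption 2.2 hold. Let $P:\mathbb R^{p\times n}\to\mathbb R^{k\times l}$ be a polynomial map whose derivative satisfies $\|DP(\mathbf X)[\mathbf H]\|\le\ell(\mathbf X)\|\mathbf H\|_F$ for all $\mathbf X,\mathbf H$. Then, for all $r\ge1$,*
$$\|P(\mathbf X)-\mathbb EP(\mathbf X)\|_{L^r}\le C\sqrt{\frac{k+l+r}{p}}\;\|\ell(\mathbf X)\|_{L^r},$$
*where $C$ depends only on $\max_a\|\mathbf C_a\|$.*

*Proof.* Let $\mathbf Z=\mathbf X-\mathbb E\mathbf X$, let $\mathbf Z'$ be an independent copy, and put $\mathbf Z_\theta=\mathbf Z\sin\theta+\mathbf Z'\cos\theta$. Then
$$P(\mathbf X)-P(\mathbb E\mathbf X+\mathbf Z')=\int_0^{\pi/2}DP(\mathbb E\mathbf X+\mathbf Z_\theta)[\partial_\theta\mathbf Z_\theta]\,d\theta .$$
For each $\theta$, the Gaussian pair $(\mathbf Z_\theta,\partial_\theta\mathbf Z_\theta)$ has the law of $(\mathbf Z,\mathbf Z')$. The inequalities of Jensen and Minkowski therefore give
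$$\|P(\mathbf X)-\mathbb EP(\mathbf X)\|_{L^r}\le\tfrac\pi2\|\mathbf W\|_{L^r},\qquad \mathbf W=DP(\mathbf X)[\mathbf Z'].$$

Condition on $\mathbf X$. As a vector in $\mathbb R^{pn}$, the matrix $\mathbf Z'$ has covariance of norm at most $C/p$. So for unit vectors $\mathbf u,\mathbf v$, the variable $\mathbf u^\top\mathbf W\mathbf v$ is centered Gaussian with standard deviation at most $C\ell(\mathbf X)/\sqrt p$.

Take $q=k+l+r$, bound the maximum of $q$-th powers over the nets by their sum, and use $\|\xi\|_{L^q}\le\sqrt q$. This gives
$$\mathbb E\big[\|\mathbf W\|^r\mid\mathbf X\big]^{1/r}\le\mathbb E\big[\|\mathbf W\|^q\mid\mathbf X\big]^{1/q}\le2\cdot9^{(k+l)/q}\,C\ell(\mathbf X)\sqrt{q/p}.$$
Since $9^{(k+l)/q}\le9$, taking the $L^r$ norm in $\mathbf X$ completes the proof. ∎

**Lemma A.2.** *Under Assumption 2.2, the following hold with high probability:*

1. $\|\mathbf X\|=O(1)$;
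2. $\Delta=O(\delta)$;
3. $\|\boldsymbol\chi\|=O(1)$;
4. $\|\mathbf S\odot\mathbf S-\mathbf J\mathbf T\mathbf J^\top/p\|=O(\delta)$.

*Proof.* Put $r=\log n$. Markov's inequality gives $\mathbb P(\|\mathbf Y\|>e^D\|\mathbf Y\|_{L^r})\le n^{-D}$, so it suffices to prove each bound in $L^r$.

The derivative of $\mathbf X^\top\mathbf X$ in the direction $\mathbf H$ is $\mathbf X^\top\mathbf H+\mathbf H^\top\mathbf X$. Its Frobenius norm is at most $2\|\mathbf X\|\|\mathbf H\|_F$. The same bound therefore holds for the derivatives of a single entry, of $\boldsymbol\chi$ and of $\mathbf S$. We apply Lemma A.1 four times.

(1) Take $P=\mathbf X$ and $\ell=1$. Since $\|\mathbb E\mathbf X\|_F=O(1)$, we get $\|\mathbf X\|_{L^{2r}}=O(1)$.

(2) Take for $P$ one entry of $\mathbf X^\top\mathbf X-\tau_0^2\mathbf I_n$, and $\ell=2\|\mathbf X\|$. Its mean is $O(p^{-1/2})$ by Assumption 2.2, so its $L^{2r}$ norm is $O(\delta)$. The maximum over $n^2$ entries costs a factor $(n^2)^{1/(2r)}=e$. Hence $\|\Delta\|_{L^{2r}}=O(\delta)$.

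(3) Take $P=\boldsymbol\chi$ and $\ell=2\|\mathbf X\|$, and note that $\|\mathbb E\boldsymbol\chi\|=O(\sqrt{n/p})=O(1)$.

(4) Take $P=\mathbf S\odot\mathbf S$. Its derivative satisfies
$$\|2\,\mathbf S\odot D\mathbf S[\mathbf H]\|_F\le4\Delta\|\mathbf X\|\,\|\mathbf H\|_F .$$
By (1), (2) and Cauchy–Schwarz, $\ell=4\Delta\|\mathbf X\|$ has $L^r$ norm $O(\delta)$. So $\mathbf S\odot\mathbf S$ is within $O(\delta)$ of its mean in $L^r$. For $i\neq j$ in classes $a$ and $b$, independence gives
$$\mathbb E\,\mathbf S_{ij}^2=p^{-2}\operatorname{tr}\big[(\mathbf C_a+\boldsymbol\mu_a\boldsymbol\mu_a^\top)(\mathbf C_b+\boldsymbol\mu_b\boldsymbol\mu_b^\top)\big]=\mathbf T_{ab}/p+O(p^{-2}).$$
The diagonal entries of $\mathbf J\mathbf T\mathbf J^\top/p$ are $O(1/p)$. Hence $\|\mathbb E[\mathbf S\odot\mathbf S]-\mathbf J\mathbf T\mathbf J^\top/p\|=O(1/p)$. ∎

## B Proof of Proposition 3.5

Work on the event of Lemma A.2, with $n$ large enough that $\Delta\le\varepsilon$. There $\|\mathbf S\|=O(1)$ by item 1, and $\|\mathbf S\odot\mathbf S\|=O(1)$ by item 4.

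**Entrywise expansion.** Let $y,z,s=O(\delta)$. Taylor's formula in $s$ gives
$$f(y,z,s)=f(y,z,0)+s\,\partial_sf(y,z,0)+(c_3+O(\delta))s^2 .$$
Apply the identity
$$U(y,z)=U(y,0)+U(0,z)-U(0,0)+\int_0^y\!\!\int_0^z\partial_1\partial_2U$$
first to $f(\cdot,\cdot,0)$, which vanishes on both axes, and then to $\partial_sf(\cdot,\cdot,0)$. This yields
$$f(y,z,0)=(c_2+O(\delta))\,yz,\qquad \partial_sf(y,z,0)=c_1+e(y)+e(z)+O(|yz|),$$
where $e(y)=\partial_sf(y,0,0)-c_1=O(\delta)$. Therefore
$$f(y,z,s)=c_1s+c_2yz+c_3s^2+\big(e(y)+e(z)\big)s+O\big(\delta(|yz|+s^2)\big). \tag{5}$$

**Assembling the matrix.** Let $\mathbf E=\operatorname{diag}(e(\chi_i))$. Since $\mathbf N_{ii}=c_0+O(\delta)$, (5) gives
$$\mathbf N=c_0\mathbf I_n+c_1\mathbf S+c_2\boldsymbol\chi\boldsymbol\chi^\top+c_3\,\mathbf S\odot\mathbf S+(\mathbf E\mathbf S+\mathbf S\mathbf E)+\mathbf R,$$
where $|\mathbf R_{ij}|\le C\delta\,(1_{i=j}+|\chi_i\chi_j|+\mathbf S_{ij}^2)$.

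We have $\|\mathbf E\mathbf S+\mathbf S\mathbf E\|\le2\|\mathbf E\|\|\mathbf S\|=O(\delta)$. Replacing the entries of a matrix by upper bounds for their absolute values cannot decrease its norm, so
$$\|\mathbf R\|\le C\delta\,(1+\|\boldsymbol\chi\|^2+\|\mathbf S\odot\mathbf S\|)=O(\delta).$$

It remains to compare the main terms with (3). By Lemma A.2, replacing $\mathbf S$ by $\mathbf X^\top\mathbf X-\tau_0^2\mathbf I_n$ and $\mathbf S\odot\mathbf S$ by $\mathbf J\mathbf T\mathbf J^\top/p$ costs $O(\delta)$.

For $i$ in class $a$, we have $w_i=\|\mathbf x_i-\boldsymbol\mu_a/\sqrt p\|^2-\tau_0^2$. Thus $\chi_i-w_i=2\boldsymbol\mu_a^\top\mathbf x_i/\sqrt p-\|\boldsymbol\mu_a\|^2/p$, and
$$\|\boldsymbol\chi-\mathbf w\|\le\frac{2}{\sqrt p}\sum_{a=1}^K\|\mathbf X^\top\boldsymbol\mu_a\|+\frac{C\sqrt n}{p}=O(p^{-1/2}).$$
As $\|\boldsymbol\chi\|=O(1)$, replacing $\boldsymbol\chi\boldsymbol\chi^\top$ by $\mathbf w\mathbf w^\top$ costs $O(p^{-1/2})$. ∎

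## C Proof of Theorem 3.1

We show that $\mathbf G^*$ has the form required by Proposition 3.5 and compute its coefficients. This part is deterministic.

Let $(u,v)$ be centered Gaussian with variances $\lambda_1,\lambda_2$ and covariance $\rho$. Define
$$F(\lambda_1,\lambda_2,\rho)=\mathbb E[\phi(u)\phi(v)],\qquad h(\lambda)=\mathbb E[\phi^2(\sqrt\lambda\,\xi)],\qquad M_k(\lambda)=\mathbb E[\phi^{(k)}(\sqrt\lambda\,\xi)].$$
Centering gives $\gamma_*^2=\operatorname{Var}\phi(\tau_*\xi)\le L^2\tau_*^2$ and $|\phi(0)|\le L\tau_*$. Hence $\tau_*^2\le\sigma_b^2\tau_0^2/(1-\eta^2)$, and $|\phi(x)|\le C(1+|x|)$ uniformly in $n$.

Differentiating the Gaussian density now shows that these functions are smooth wherever the Gaussian is nondegenerate. Each derivative is $O(1)$ as long as the variances stay between positive constants and $|\rho|\le\frac12\sqrt{\lambda_1\lambda_2}$.

On the density, $\partial_\lambda$ acts as $\frac12\partial_u^2$ and $\partial_\rho$ acts as $\partial_u\partial_v$ (Price, 1958). It follows that
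$$M_0'=\tfrac12M_2,\qquad h'(\lambda)=\tfrac12\mathbb E[(\phi^2)''(\sqrt\lambda\,\xi)],\qquad \partial_\rho F=\mathbb E[\phi'(u)\phi'(v)], \tag{6}$$
$$\partial_\rho^kF(\lambda_1,\lambda_2,0)=M_k(\lambda_1)M_k(\lambda_2)\qquad(k\ge0). \tag{7}$$

**On the diagonal.** For $|y|\le\tau_0^2/2$, consider the map
$$\tau\mapsto\big(\sigma_a^2\|\phi(\tau\xi)\|_{L^2}^2+\sigma_b^2(\tau_0^2+y)\big)^{1/2}$$
on $[0,\infty)$. By the triangle inequality it is $\eta$-Lipschitz, so it has a unique fixed point. Equivalently, the equation
$$\lambda=\sigma_a^2h(\lambda)+\sigma_b^2(\tau_0^2+y) \tag{8}$$
has a unique solution $\lambda(y)$. It satisfies $\lambda(y)\ge\sigma_b^2\tau_0^2/2$ and $\lambda(0)=\tau_*^2$.

The derivative of the map at its fixed point is $\sigma_a^2h'(\lambda(y))$, so $|\sigma_a^2h'(\lambda(y))|\le\eta$. By the implicit function theorem, $\lambda$ is smooth, with
$$\lambda'(y)=\frac{\sigma_b^2}{1-\sigma_a^2h'(\lambda(y))},\qquad \lambda'(0)=\alpha_4 .$$
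Thus $\lambda$ and each of its derivatives are $O(1)$. Centering and (6) give
$$M_0(\lambda(y))=\tfrac12m_2\alpha_4\,y+O(y^2). \tag{9}$$

By (1), $\boldsymbol\Lambda_{ii}$ solves (8) with $y=\chi_i$. So when $\Delta\le\tau_0^2/2$, we have $\boldsymbol\Lambda_{ii}=\lambda(\chi_i)$ and $\mathbf G^*_{ii}=d(\chi_i)$, where $d=h\circ\lambda$. In particular $c_0=d(0)=\gamma_*^2$.

**Off the diagonal.** By (1), $\boldsymbol\Lambda_{ij}$ is a solution $\rho$ of
$$\rho-\sigma_a^2F(\lambda(y),\lambda(z),\rho)=\sigma_b^2s,\qquad |\rho|\le\sqrt{\lambda(y)\lambda(z)}, \tag{10}$$
at $(y,z,s)=(\chi_i,\chi_j,\mathbf S_{ij})$. The left side is continuous in $\rho$. By (6), its slope is at least $1-\eta^2$ inside the interval. By (7) and (9), its value at $\rho=0$ is $O(|yz|)$.

Hence there is a constant $\varepsilon\in(0,\tau_0^2/2]$ such that (10) has exactly one solution $\rho(y,z,s)$ for each $(y,z,s)\in[-\varepsilon,\varepsilon]^3$, and
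$$|\rho(y,z,s)|\le C(|s|+|yz|)\le\tfrac12\sqrt{\lambda(y)\lambda(z)} . \tag{11}$$
This solution is smooth by the implicit function theorem. Each of its derivatives is $O(1)$, because implicit differentiation divides only by the slope. Put
$$g(y,z,s)=F\big(\lambda(y),\lambda(z),\rho(y,z,s)\big),\qquad\text{so that}\qquad \rho=\sigma_a^2g+\sigma_b^2s .$$
Then $\mathbf G^*_{ij}=g(\chi_i,\chi_j,\mathbf S_{ij})$ for $i\ne j$ whenever $\Delta\le\varepsilon$. The function $g$ is symmetric in $y$ and $z$. By (11) and (7), $g(y,0,0)=M_0(\lambda(y))\,m_0=0$. So Proposition 3.5 applies with $f=g$.

**The coefficients.** We expand $g$ along the two lines in (4).

At $(0,0,s)$, we have $\rho=O(|s|)$, and (7) gives
$$g=m_1^2\rho+\tfrac12m_2^2\rho^2+O(|s|^3).$$
Substituting $\rho=\sigma_a^2g+\sigma_b^2s$ and comparing powers of $s$, we obtain
$$c_1=m_1^2(\sigma_a^2c_1+\sigma_b^2),\qquad c_3=\sigma_a^2m_1^2c_3+\tfrac12m_2^2(\sigma_a^2c_1+\sigma_b^2)^2 .$$
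Thus $c_1=\alpha_1$ and $c_3=\alpha_3$.

At $(y,y,0)$, we have $\rho=\sigma_a^2g=O(y^2)$, and (7) and (9) give
$$g=M_0(\lambda(y))^2+M_1(\lambda(y))^2\rho+O(\rho^2)=\tfrac14m_2^2\alpha_4^2y^2+\sigma_a^2m_1^2g+O(|y|^3).$$
Thus $c_2=\alpha_2$. ∎

## D Proof of Theorem 3.2

Let $\dot g=\sigma_a^2\,\partial_\rho F(\lambda(y),\lambda(z),\rho(y,z,s))$. By (6), $|\dot g|\le\eta^2$. By (2), the matrix $\mathbf K^*$ has the form in Proposition 3.5, with
$$f=\frac{g}{1-\dot g},\qquad d(y)=\frac{h(\lambda(y))}{1-\sigma_a^2\,\mathbb E\big[\phi'(\sqrt{\lambda(y)}\,\xi)^2\big]} .$$
The last expectation has bounded derivatives in $y$, since it is a Gaussian integral of a bounded function. Both denominators are at least $1-\eta^2$. The hypotheses of the proposition therefore carry over from Appendix C, and $c_0=\kappa_*^2$.

By (7),
$$\dot g(0,0,s)=\sigma_a^2m_1^2+\sigma_a^2m_2^2(\sigma_a^2\alpha_1+\sigma_b^2)s+O(s^2),\qquad \dot g(y,y,0)=\sigma_a^2m_1^2+O(|y|).$$
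Comparing coefficients in $f=g+\dot gf$ gives
$$c_1=\nu\alpha_1,\qquad c_2=\nu\alpha_2,\qquad c_3=\nu\big(\alpha_3+\sigma_a^2m_2^2(\sigma_a^2\alpha_1+\sigma_b^2)c_1\big).$$
These are $\beta_1,\beta_2,\beta_3$. ∎

## E Proof of Example 3.4

The sine is odd, hence centered. Here $\tau_0=1$, so $\tau_*>0$ does not depend on $n$. We have
$$m_1^2=e^{-\tau_*^2},\qquad m_2=0,\qquad h(\lambda)=\tfrac12(1-e^{-2\lambda}).$$
Thus $\alpha_2=\alpha_3=0$, and the function $d=h\circ\lambda$ of Appendix C satisfies
$$d'(0)=\frac1{e^{2\tau_*^2}-\sigma_a^2}\ \ne\ \frac1{e^{\tau_*^2}-\sigma_a^2}=\alpha_1 .$$
On the event of Lemma A.2, the $i$-th diagonal entry of the error matrix is
$$d(\chi_i)-d(0)-\alpha_1\chi_i=(d'(0)-\alpha_1)\chi_i+O(\delta^2).$$
The spectral norm is at least the absolute value of any entry. It therefore suffices to show that $\max_i\chi_i>\delta$ with probability tending to one.

The $\chi_i$ are independent, and $\sqrt{n/2}\,\chi_i$ is a standardized sum of $n$ independent copies of $\xi^2$. By the Berry–Esseen theorem, its distribution function is within $Cn^{-1/2}$ of the standard normal one. For large $n$, this gives
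$$\mathbb P(\chi_i>\delta)\ge\mathbb P\Big(\xi>\sqrt{\tfrac12\log n}\Big)-Cn^{-1/2}\ge n^{-1/3},$$
because the Gaussian tail is $n^{-1/4+o(1)}$. Hence $\mathbb P(\max_i\chi_i\le\delta)\le\exp(-n^{2/3})\to0$. ∎
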